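# Variable selection in nearly linear time for high-dimensional nonparametric regression under generic designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oracle estimation of a regression function which depends on $s$ out of $D$ covariates, without additivity, has so far required exhaustive search, global minimisation of a non-convex criterion, or an assumption that the active variables show themselves one at a time. In the worst case, $D^{\Omega(s)}$ statistical queries are necessary. We show that this obstacle disappears under a small random tilt of the covariate distribution. For fixed $s$ and every smooth regression function, ordinary linear LASSO fits then return a list which contains all the active variables and whose length is free of $D$. The covariates may be strongly dependent. Beyond boundedness, we require only that their log-density be Lipschitz in the active coordinates. Exact selection and an oracle property follow in nearly linear time, under a general convex loss, whenever $\log D=o(n)$. The proof continues the slope of a local linear fit analytically from small to infinite bandwidths. If the regression function is perturbed instead, by an amount $\sigma$, we obtain explicit bounds which allow $s$ of order $\log n/\log\log n$. The cost is then $\sigma^{-O(s)}$ for small $\sigma$, and we prove a matching statistical query lower bound.

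**MSC2020 subject classifications:** Primary 62G08; secondary 68Q32.

**Keywords and phrases:** Convex loss, high-dimensional, local linear regression, smoothed analysis, sure screening, variable selection.

## 1. Introduction

The statistical cost of sparsity in nonparametric regression is well understood. A fixed number $s$ of active variables can be identified among $D$ covariates from a sample of size proportional to $\log D$, and no smaller order suffices (Comminges & Dalalyan, 2012). Minimax estimation rates are given by Yang & Tokdar (2015). The procedures behind these results range over about $D^s$ subsets. We ask whether the same can be achieved in roughly the time needed to read the data.

Local polynomial methods have made partial progress. The procedures of Lafferty & Wasserman (2008) and Bertin & Lecué (2008) are computable, but require $D=O(\log n)$. Giordano et al. (2020) reach polynomial dimensions for uniformly distributed covariates. Cheung & Lee (2024), whose work is our starting point, allow dependent covariates, general convex losses and superpolynomial dimensions, by driving the bandwidths of inactive variables to infinity. Their theorems concern the global minimiser of a non-convex function of $D$ bandwidths. The coordinate descent which they use in practice carries no guarantee.

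No efficient algorithm can be expected to close this gap for all distributions. If the covariates are uniform on $[-1,1]^D$ and the regression function is $\cos(\pi\sum_{d\in\mathcal A}x_d)$, then covariates which do not include the whole of $\mathcal A$ carry no information about it. This is a form of the noisy parity problem, which needs $D^{\Omega(s)}$ statistical queries (Blum et al., 1994; Kearns, 1998). Fast selection methods exclude such cases by assumption. Marginal screening assumes that active variables have marginal effects (Fan & Lv, 2008; Fan et al., 2011; Han, 2019). The forward method of Azadkia & Chatterjee (2021) assumes that every insufficient set of covariates can be improved appreciably by adding one more.

Smoothed analysis (Spielman & Teng, 2004) asks instead whether hard instances survive a small random perturbation. For Boolean functions they do not, if the covariates are independent with randomly perturbed means (Mossel et al., 2004; Kalai et al., 2009). Cornacchia et al. (2025) obtain related results for randomly shifted Gaussian and Boolean product distributions. The closest work known to us is Chandrasekaran & Klivans (2025), who treat binary Markov random fields of bounded degree with a perturbed external field. These arguments rely on independence, or on a small neighbourhood which separates each variable from the others.

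We show that no such structure is needed. Take any smooth sparse regression function, and any design whose log-density is Lipschitz in the active coordinates. Tilt the design slightly at random. Then linear LASSO fits find every active variable, within a list whose length does not depend on $D$. This gives selection consistency and an oracle property under convex losses, in nearly linear time and throughout the range $\log D=o(n)$. For a second perturbation model, which acts on the regression function, we treat growing sparsity and determine how large the perturbation must be for polynomial time to be attainable by statistical queries.

Section 2 describes the problem, Section 3 the procedure and Section 4 its computation. The main theorems are in Section 5. Section 6 deals with growing sparsity and the lower bound, and Section 7 concludes. All proofs are in the Appendix.

## 2. Problem setting

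We begin with notation. For $\mathcal S\subset\{1,\dots,D\}$, let $\boldsymbol x_{\mathcal S}$ be the subvector of $\boldsymbol x$ indexed by $\mathcal S$, and let $\boldsymbol x_{-j}$ omit the $j$th component. Partial derivatives are written $\nabla_d$ and $\nabla_{d,d'}$. For a positive integer $J$, put $\mathcal T_J=\{i/J:i=-J,\dots,J\}$. An operation is an arithmetic operation, a comparison, or an evaluation of the loss or its derivative.

Let $(\boldsymbol X,Y)$ have law $P$, where $\boldsymbol X=(X^{(1)},\dots,X^{(D)})^\top\in[-1,1]^D$ and $D\ge2$. Put $X^{(0)}=1$ and $\bar{\boldsymbol X}=(X^{(0)},\dots,X^{(D)})^\top$. Let $L(y,t)$ be convex in $t$, with right derivative $q(y,t)$. The regression function $m(\boldsymbol x)$ minimises $\mathbb E[L(Y,t)|\boldsymbol X=\boldsymbol x]$ over $t$. It depends only on $\boldsymbol x_{\mathcal A}$, for an unknown set $\mathcal A$ of size $s\ge1$, and is scaled so that $|m|\le1$.

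For $\boldsymbol\theta=(\theta_{d1},\theta_{d2})_{d\le D}$, define the tilted law $P_{\boldsymbol\theta}$ by

$$
dP_{\boldsymbol\theta}\propto w_{\boldsymbol\theta}(\boldsymbol x)\,dP,\qquad w_{\boldsymbol\theta}(\boldsymbol x)=\exp\sum_d(\theta_{d1}x_d+\theta_{d2}x_d^2).\tag{2.1}
$$

Tilting leaves the conditional law of $Y$ given $\boldsymbol X$ unchanged, and hence also $m$ and $\mathcal A$. We call $\boldsymbol\theta$ a *$\sigma$-random tilt* if the pairs $(\theta_{d1},\theta_{d2})$ are independent, lie in $[-1,1]^2$ and have densities bounded by $\sigma^{-2}$. For example, each pair may be uniform on $[0,\sigma]^2$, with $\sigma>0$ as small as we please.

The tilt is drawn once and is not observed. The data $(\boldsymbol X_i,Y_i)$, $i=1,\dots,n$, are then drawn independently from $P_{\boldsymbol\theta}$. The aim is to recover $\mathcal A$ with high probability, uniformly in $P$, using little more than $nD$ operations.

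## 3. Methodology

The procedure has a screening stage and a selection stage. Fix an integer $J\ge2$. For each $t\in\mathcal T_J$, form the pseudo-responses $Z_i=q(Y_i,t)$. For each $\lambda\in\{1/2,1/3,\dots,1/J\}$, approximately minimise the LASSO criterion (Tibshirani, 1996)

$$
Q(\boldsymbol\beta)=\frac1{2n}\sum_{i=1}^n(Z_i-\boldsymbol\beta^\top\bar{\boldsymbol X}_i)^2+\lambda\|\boldsymbol\beta\|_1.\tag{3.1}
$$

Let $\hat{\mathcal S}$ be the set of covariates which receive a non-zero coefficient in at least one fit.

The selection stage uses integers $\bar s$ and $M$ and a tolerance $\gamma$. For $\mathcal S\subset\hat{\mathcal S}$ with $|\mathcal S|\le\bar s$, divide $[-1,1]^{\mathcal S}$ into $M^{|\mathcal S|}$ congruent cubes. Let $\mathcal H_{\mathcal S}$ consist of the functions of $\boldsymbol x_{\mathcal S}$ which are constant on each cube and take values in $\mathcal T_M$. Put

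$$
\hat r(\mathcal S)=\min_{g\in\mathcal H_{\mathcal S}}\frac1n\sum_{i=1}^nL\big(Y_i,g(\boldsymbol X_i)\big).\tag{3.2}
$$

Let $\hat{\mathcal A}$ be a set of smallest size whose value of $\hat r$ is within $\gamma$ of the minimum. Finally, estimate $m$ by local linear regression, or any other smoother, on $\boldsymbol X_{\hat{\mathcal A}}$.

**Remark 1.** The reason why a linear fit can see a purely nonlinear effect is as follows. If $\theta_{d2}=-1/(2h_d^2)$ and $\theta_{d1}=x_d^*/h_d^2$, then $w_{\boldsymbol\theta}$ is proportional to a Gaussian kernel with centre $\boldsymbol x^*$ and bandwidths $h_d$. Linear regression under $P_{\boldsymbol\theta}$ is therefore local linear regression under $P$. Take the bandwidths small on $\mathcal A$ and infinite elsewhere, which is the configuration sought by Cheung & Lee (2024). At a suitable centre, the slope of a given active variable is then non-zero. The slope is analytic in $\boldsymbol\theta$, so it is also non-zero for almost every $\boldsymbol\theta$ near the origin, where all bandwidths are infinite. The oracle bandwidths are needed only in the proof, and never have to be found.

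**Remark 2.** That argument concerns regression on a fixed set of covariates, whereas the set chosen by the LASSO depends on $\boldsymbol\theta$. Since $D$ is unrestricted, the design might contain different decoys for different tilts. A union bound over subsets is useless, because only $2s$ coordinates of the tilt act on the active variables. Lemma 4 resolves this by replacing all the adaptively chosen sets with a single linear space.

We close this section with a comparison. Bertin & Lecué (2008) apply the LASSO after localising in all $D$ coordinates, which is the source of their restriction $D=O(\log n)$. Our screening stage does not localise the data at all. Standard LASSO theory does not apply to (3.1), since the linear model is misspecified, its best coefficient vector may be dense and the Gram matrix may be singular. Generic non-vanishing of partial correlations is used by Bühlmann et al. (2010) for linear models, but their high-dimensional theory assumes a uniform lower bound on those correlations. Here the bounds which we need are proved.

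## 4. Computational algorithm

We minimise (3.1) by coordinate descent with a fixed step size, in the manner of Zhao & Yu (2007).

*Step 1.* Set $\hat{\mathcal S}=\emptyset$. For each pair $(t,\lambda)$, carry out Steps 2 and 3.

*Step 2.* Start from $\boldsymbol\beta=\boldsymbol 0$, with step size $\varsigma=\lambda^3$. While some change of one coordinate by $\pm\varsigma$ lowers $Q$ by at least $\varsigma^2$, make such a change.

*Step 3.* Add $\{d\ge1:\beta_d\ne0\}$ to $\hat{\mathcal S}$.

*Step 4.* Evaluate (3.2) cube by cube for every admissible $\mathcal S\subset\hat{\mathcal S}$, and output $\hat{\mathcal A}$.

Each move in Step 2 takes $O(nD)$ operations. If $M^{\bar s}\le n$, then Step 4 takes $O\{(|\hat{\mathcal S}|+1)^{\bar s}\,n(M+\bar s)\}$ operations.

## 5. Theory

We make the following assumptions, for constants $B\ge1$ and $\rho\in(0,1]$. Throughout, $C$ denotes a constant which depends only on $B$ and may change between occurrences.

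**(A1)** For all $t\in[-1,1]$ and all $\boldsymbol x$, we have $\mathbb E[e^{|q(Y,t)|/B}|\boldsymbol X=\boldsymbol x]\le2$ and

$$
\eta(t|\boldsymbol x):=\mathbb E[q(Y,t)|\boldsymbol X=\boldsymbol x]=v(t,\boldsymbol x)\{t-m(\boldsymbol x)\},\qquad B^{-1}\le v(t,\boldsymbol x)\le B.
$$

**(A2)** The function $m$ is twice continuously differentiable, with $|\nabla_dm|\le B$ and $|\nabla_{d,d'}m|\le B$. For each $j\in\mathcal A$, $\sup_{\boldsymbol x}|\nabla_jm(\boldsymbol x)|\ge\rho$.

**(A3)** Under $P$, the vector $\boldsymbol X_{\mathcal A}$ has a conditional density on $[-1,1]^s$ given $\boldsymbol X_{\mathcal A^c}$, whose logarithm is $B$-Lipschitz in each coordinate of $\boldsymbol x_{\mathcal A}$.

Condition (A1) covers mean regression with sub-exponential errors, and logistic and Poisson regression. It covers quantile regression, with no moment condition, if the conditional density of $Y$ is bounded, and is bounded away from zero on a fixed neighbourhood of the quantile. The noise may depend on all $D$ covariates, and $v$ need not be continuous.

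Condition (A2) asks only that each active variable affect $m$ somewhere. It requires no marginal effect and no hierarchy among interactions.

Condition (A3) holds for any density proportional to $e^{H(\boldsymbol x)}$ with $|\nabla_jH|\le B$ for $j\in\mathcal A$, whatever the graph or the order of its interactions. It is preserved under mixing, so latent factors shared by all the covariates are allowed. The marginal law of the inactive covariates is arbitrary. They may be discrete, duplicated or collinear.

Our main result is a sure screening property which is uniform in the design and in $D$.

**Theorem 1.** *Assume (A1)–(A3), and let $\boldsymbol\theta$ be a $\sigma$-random tilt. For every $\delta\in(0,1)$ there exists $J_0$, depending only on $(s,B,\rho,\sigma,\delta)$, with the following property. If $J\ge J_0$ and $n\ge CJ^9\delta^{-1}\log D$, then with probability at least $1-\delta$ over $\boldsymbol\theta$ and the data,*

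*(i) $\mathcal A\subset\hat{\mathcal S}$;*

*(ii) $|\hat{\mathcal S}|\le CJ^6$, and Steps 1–3 take at most $CJ^8nD$ operations.*

By letting $J$ grow slowly, we obtain exact selection without knowing any of the constants.

**Theorem 2.** *Fix $(s,B,\rho,\sigma)$. Suppose that $\log D=o(n)$, and let $\omega_n\to\infty$ arbitrarily slowly. Choose $J\to\infty$ with $J^{8J}\le\min(\omega_n,n/\log D)$, and set $\bar s=M=J$ and $\gamma=1/J$. Then, under a $\sigma$-random tilt and uniformly over $P$ satisfying (A1)–(A3), the following hold with probability tending to one:*

*(i) $\hat{\mathcal A}=\mathcal A$;*

*(ii) Steps 1–4 take at most $\omega_nnD$ operations;*

*(iii) any given estimator computed from $(\boldsymbol X_{i,\hat{\mathcal A}},Y_i)_{i\le n}$ coincides with its oracle version, computed from $(\boldsymbol X_{i,\mathcal A},Y_i)_{i\le n}$.*

By (iii), the final local linear estimator has the rate $n^{-2/(4+s)}$ and the normal limit of its $s$-dimensional counterpart, whenever the classical conditions for these hold; see, for example, Ruppert & Wand (1994). For comparison, Cheung & Lee (2024) require $\log D=o(n^{1/(4+s)})$, although they allow unbounded covariates. Theorem 4 below, with $\sigma=0$, shows that the tilt cannot be omitted for any statistical query method.

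**Remark 3.** Theorem 1 also holds for mean regression with $\boldsymbol X_{\mathcal A}\in\{-1,1\}^s$, in which case the quadratic terms of the tilt play no role. Replace (A3) by the condition that each value of $\boldsymbol X_{\mathcal A}$ has conditional probability at least $1/B$ given $\boldsymbol X_{\mathcal A^c}$. Replace (A2) by the condition that flipping any active coordinate changes $m$ by at least $\rho$ somewhere. The one change to the proof is given after Lemma 2. For fixed $s$, this removes the graphical assumptions of Chandrasekaran & Klivans (2025). Their result allows $s$ of order $\log D$, which ours does not.

## 6. Growing sparsity and small perturbations

The constant $J_0$ comes from a compactness argument and is not explicit. Polynomial bounds are available if the perturbation acts on the regression function.

In this section the law of $\boldsymbol X$ is fixed, and (A3) is not assumed. Let $\vartheta_j$, $j\in\mathcal A$, be independent with densities bounded by $1/\sigma$, where $\sigma\le1$. Given $\boldsymbol\vartheta$, suppose that

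$$
\mathbb E[Y|\boldsymbol X]=\mu_0(\boldsymbol X)+\sum_{j\in\mathcal A}\vartheta_jX^{(j)},\qquad \mathbb E[e^{|Y|/B}|\boldsymbol X]\le2,\tag{6.1}
$$

where $\mu_0$ is any function not depending on $\boldsymbol\vartheta$. For mean or quantile regression, this results from adding a random linear term to $m$ while keeping the errors fixed. For a generalised linear model, the term is added on the scale of the mean. We run Steps 1–3 with the single pseudo-response $Z=Y$. Define

$$
\kappa=\min_{j\in\mathcal A}\ \min_{\boldsymbol\beta:\,\beta_j=0}\mathbb E(X^{(j)}-\boldsymbol\beta^\top\bar{\boldsymbol X})^2,\qquad \Delta=\min_{j\in\mathcal A}\mathbb E\,\mathrm{Var}\{m(\boldsymbol X)|\boldsymbol X_{-j}\}.
$$

**Theorem 3.** *Assume (6.1) and $\kappa>0$.*

*(i) If $n\ge CJ^9\delta^{-1}\log D$, then the conclusions of Theorem 1 hold with probability at least $1-\delta-9Bs/(\kappa\sigma J)$.*

*(ii) Suppose further that, for every $\boldsymbol\vartheta$, (A1) holds, $m$ depends only on $\boldsymbol x_{\mathcal A}$ and is $B$-Lipschitz in each coordinate, and $\kappa$ and $\Delta$ exceed a fixed positive constant. Let*

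$$
s\le\frac{a_0\log n}{\log\log n},\qquad\sigma\ge n^{-a_1/s},\qquad\sigma^{-9}\log D\le n^{1-a_2},
$$

*for constants $a_0\in(0,1)$ and $a_1,a_2>0$. Take $J=\lceil s\sigma^{-1}\log n\rceil$, $\bar s=s$, $\gamma$ a sufficiently small constant and $M$ a sufficiently large multiple of $s$. Then, with probability tending to one, $\hat{\mathcal A}=\mathcal A$ and the algorithm takes $O(n^2D+n^{15+6a_1})$ operations.*

The exponents in (ii) do not depend on $s$. For large $s$, the perturbation may be as small as the oracle estimation error $n^{-2/(4+s)}$ itself.

The selection stage costs $\sigma^{-O(s)}$ when $\sigma$ is small. For mean regression with independent covariates this cost is avoidable, since inactive variables are uncorrelated with $Y$. We now show that it is unavoidable under dependence. A statistical query algorithm with tolerance $\xi$ adaptively submits functions $g(\boldsymbol x,y)\in[-1,1]$, and receives for each a number within $\xi$ of $\mathbb Eg(\boldsymbol X,Y)$. For bounded responses and losses, our procedure uses the data only through such averages.

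**Theorem 4.** *Let $k=\min\{D,\lfloor1/(8\sigma)\rfloor\}>s$, with $k=D$ if $\sigma=0$, and let the $\vartheta_j$ be uniform on $[0,\sigma]$. For every algorithm making $N$ statistical queries with tolerance $\xi$, there are a mean regression model of the form (6.1) and valid answers to the queries, under which the algorithm outputs $\mathcal A$ with probability at most*

$$
\big(1+4Nsk/\xi^2\big)\Big/\binom ks.
$$

*The model satisfies (A1)–(A3), and $B$, $1/\rho$, $1/\kappa$ and $1/\Delta$ are bounded by absolute constants.*

Suppose that $2\le s\le\log n/\log\log n$, $\sigma=n^{-a/s}$ and $D\ge1/\sigma$. If $a\to\infty$, then $\binom ks/(sk)\ge k^{s-1}/s^{s+1}$ exceeds every power of $n$. Polynomially many queries of inverse polynomial tolerance then fail. Theorems 3 and 4 thus place the boundary for polynomial time at $\sigma=n^{-O(1/s)}$, that is, at a fixed power of the oracle error.

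## 7. Conclusion

For fixed sparsity, the combinatorial difficulty of non-additive variable selection is confined to exceptional designs. This holds under strong dependence and general convex losses, and the method which exploits it is the ordinary LASSO.

Two limitations should be stated. The guarantees hold for most perturbations and do not certify a specified design; the uniform design, for one, is exceptional for some $m$. Also, $J_0$ may be extremely large, so Theorem 1 describes scaling in $n$ and $D$ and makes no claim about moderate samples. We do not know whether $J_0$ can be taken polynomial in $1/\sigma$, as it can in Theorem 3.

## Appendix A: Proofs of Theorems 1–4

### A.1. Preliminary lemmas

Lemma 1 reduces the algorithm to population optimality conditions. Lemma 2 bounds a partial covariance from below at small bandwidths, and Lemma 3 carries the bound to random tilts. Lemma 4 handles the dependence of the fitted model on the tilt. Lemma 5 treats the selection stage.

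For a pseudo-response $Z$, put $\mu=\mathbb E[Z|\boldsymbol X]$ and $c_d=\mathbb E[(\mu-\boldsymbol\beta^\top\bar{\boldsymbol X})X^{(d)}]$, where expectations refer to the law of the data. Call $\boldsymbol\beta$ *$\lambda$-stationary* if

$$
\|\boldsymbol\beta\|_1\le\frac{3B^2}\lambda,\qquad\max_{0\le d\le D}|c_d|\le\lambda+2\lambda^3,\qquad c_d\,\mathrm{sign}(\beta_d)\ge\lambda-2\lambda^3\ \text{ if }\beta_d\ne0.\tag{S.1}
$$

**Lemma 1.** *Let the pseudo-responses be $q(Y,t)$ under (A1), or $Y$ under (6.1). If $n\ge CJ^9\delta^{-1}\log D$, then with probability at least $1-\delta/2$, conditional on the perturbation, every output of Step 2 is $\lambda$-stationary and the bounds in Theorem 1(ii) hold.*

*Proof.* Let $W=\max\{|q(Y,-1)|,|q(Y,1)|\}$ in the first case and $W=|Y|$ in the second. Since $q$ is monotone in $t$, every pseudo-response satisfies $|Z|\le W$. Also $\mathbb EW^2\le4B^2$ and $\mathbb EW^4\le C$. By Chebyshev's inequality, $Q(\boldsymbol0)\le3B^2$ in all runs, except with probability $C/n$.

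On this event each run makes at most $3B^2\lambda^{-6}$ moves. It ends with $\|\boldsymbol\beta\|_1\le3B^2/\lambda$, and hence with at most $3B^2\lambda^{-4}$ non-zero coordinates. There are at most $3J^2$ runs, which gives the bounds in Theorem 1(ii).

Let $\hat c_d=n^{-1}\sum_i(Z_i-\boldsymbol\beta^\top\bar{\boldsymbol X}_i)X_i^{(d)}$. Changing $\beta_d$ by $e\varsigma$, where $e=\pm1$, changes $Q$ by at most

$$
-e\varsigma\hat c_d+\varsigma^2/2+\lambda(|\beta_d+e\varsigma|-|\beta_d|).
$$

At termination this exceeds $-\varsigma^2$ for both signs. Since $\beta_d$ is a multiple of $\varsigma$, we obtain $|\hat c_d|\le\lambda+3\varsigma/2$, and $\hat c_d\,\mathrm{sign}(\beta_d)\ge\lambda-3\varsigma/2$ if $\beta_d\ne0$.

By Bernstein's inequality, all the sample means of $X^{(d)}X^{(d')}$ and $ZX^{(d)}$ are within $(8B^2J^4)^{-1}$ of their expectations, except with probability $CJD^2\exp\{-n/(CJ^8)\}$. In that case

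$$
|\hat c_d-c_d|\le\frac{1+\|\boldsymbol\beta\|_1}{8B^2J^4}\le\frac\varsigma2,
$$

which gives (S.1). The condition on $n$ makes the two failure probabilities sum to at most $\delta/2$. ∎

In Lemmas 2–4 we assume (A1)–(A3) and fix $j\in\mathcal A$. We condition on the tilts of the inactive coordinates and absorb them into $P$. This does not affect the assumptions. From now on $\boldsymbol\theta$ has $2s$ components, and the sum in (2.1) runs over $\mathcal A$. Write $\langle\cdot,\cdot\rangle_{\boldsymbol\theta}$ and $\|\cdot\|_{\boldsymbol\theta}$ for the inner product and norm of $L^2(P_{\boldsymbol\theta})$.

Adjoin a sequence $\boldsymbol\zeta$ of independent Rademacher variables, independent of $(\boldsymbol X,Y)$. Call $\mathcal U$ *admissible* if it is a finite-dimensional linear space of bounded functions of $(\boldsymbol X_{-j},\boldsymbol\zeta)$ which contains the constants. Let $R_{\boldsymbol\theta}$ be the residual of $X^{(j)}$ after orthogonal projection onto $\mathcal U$ in $L^2(P_{\boldsymbol\theta})$.

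**Lemma 2.** *There are positive constants $J_1$, $K_0$ and $k_0$, depending only on $(s,B,\rho)$, with the following property. For each $J\ge J_1$ there exist $t\in\mathcal T_J$ and $\boldsymbol\theta^*\in\mathbb R^{2s}$, with $\|\boldsymbol\theta^*\|_1\le K_0$, such that $\mu=\eta(t|\boldsymbol X)$ satisfies $|\langle\mu,R_{\boldsymbol\theta^*}\rangle_{\boldsymbol\theta^*}|\ge k_0$ for every admissible $\mathcal U$.*

*Proof.* Regard $m$ as a function on $[-1,1]^s$, and put $r=\rho/(4sB)$. Take a point at which $|\nabla_jm|\ge\rho$, and multiply it by $1-r$ to obtain $\boldsymbol x^*$. The cube $\boldsymbol x^*+[-r,r]^s$ lies in $[-1,1]^s$. By (A2), $|\nabla_jm|\ge\rho/2$ on this cube. We suppose that $\nabla_jm>0$ there; the other case differs only in sign.

Let $\boldsymbol\theta^*$ correspond, as in Remark 1, to the centre $\boldsymbol x^*$ and the bandwidths $h_j=h$ and $h_d=h^2$ for $d\in\mathcal A\setminus\{j\}$. In the rest of this proof, expectations and norms are under $P_{\boldsymbol\theta^*}$. The $o$ and $O$ terms refer to $h\to0$ and are uniform given $(s,B,\rho)$.

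Put $V=(X^{(j)}-x_j^*)/h$. By (A3), its conditional density given $\boldsymbol X_{-j}$ is proportional to $\exp\{-z^2/2+g(z)\}$ on an interval containing $[-r/h,r/h]$, where $|g(z)|\le Bh|z|$. Therefore

$$
\|\mathbb E[V|\boldsymbol X_{-j}]\|=o(1),\qquad\mathbb EV^2=1+o(1),\qquad\mathbb E[V^2;|V|>r/h]=o(1).
$$

The same reasoning gives $\|X^{(d)}-x_d^*\|=O(h^2)$ for $d\in\mathcal A\setminus\{j\}$. Let $\Pi$ be the projection onto $\mathcal U$. Admissibility gives

$$
R_{\boldsymbol\theta^*}=h(V-\Pi V),\qquad\|\Pi V\|\le\|\mathbb E[V|\boldsymbol X_{-j}]\|=o(1).
$$

For $J\ge h^{-2}$, choose $t\in\mathcal T_J$ within $h^2$ of $m(\boldsymbol x^*)$. Put $\psi(z)=m(\boldsymbol x^*+hz\boldsymbol e_j)-m(\boldsymbol x^*)$, where $\boldsymbol e_j$ is the $j$th unit vector. By (A1) and (A2),

$$
\mu=-v(t,\boldsymbol X)\{\psi(V)+E\},\qquad\|E\|=O(h^2).
$$

Moreover $|\psi(z)|\le Bh|z|$ throughout, and $z\psi(z)\ge\rho hz^2/2$ for $|z|\le r/h$. It follows that $\|\mu\|=O(h)$ and

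$$
-\mathbb E[\mu V]\ge\frac{\rho h}{2B}\mathbb E[V^2;|V|\le r/h]-B^2h\,\mathbb E[V^2;|V|>r/h]-O(h^2)=\frac{\rho h}{2B}+o(h).
$$

Hence $-\mathbb E[\mu R_{\boldsymbol\theta^*}]\ge\rho h^2/(2B)+o(h^2)$. Fixing $h$ sufficiently small proves the lemma. ∎

In the binary case of Remark 3, take $t=0$. Choose a value $\boldsymbol z$ of $\boldsymbol X_{\mathcal A}$ at which flipping coordinate $j$ changes $m$ by at least $\rho$. Set $\theta^*_{d1}=\Lambda z_d$ for $d\ne j$, and all other components to zero. Outside an event whose probability tends to zero uniformly as $\Lambda\to\infty$, $\mu$ equals an affine function of $X^{(j)}$ with slope $b$, where $|b|\ge\rho/2$. Thus $\mathbb E[\mu R_{\boldsymbol\theta^*}]=b\|R_{\boldsymbol\theta^*}\|^2+o(1)$. Since $\|R_{\boldsymbol\theta^*}\|^2\ge\mathbb E\,\mathrm{Var}(X^{(j)}|\boldsymbol X_{-j})\ge1/B$, the lemma holds again. The proof of Theorem 1 uses (A2) and (A3) only through Lemma 2.

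**Lemma 3.** *Let $\mu$ be as in Lemma 2. For every $\delta>0$ there exists $\tau>0$, depending only on $(s,B,\rho,\sigma,\delta)$, such that every non-random admissible $\mathcal U$ satisfies*

$$
\mathbb P\big(|\langle\mu,R_{\boldsymbol\theta}\rangle_{\boldsymbol\theta}|\le\tau\big)\le\delta.
$$

*Proof.* Expectations in this proof are under $P$. On the convex domain

$$
\Omega=\{\boldsymbol\theta\in\mathbb C^{2s}:\|\mathrm{Im}\,\boldsymbol\theta\|_1<\pi/3\}
$$

we have $\mathrm{Re}\,w_{\boldsymbol\theta}\ge|w_{\boldsymbol\theta}|/2$. Let the vector $\boldsymbol g$ list a real basis of $\mathcal U\subset L^2(P)$, and put $G=\mathbb E[\boldsymbol g\boldsymbol g^\top w_{\boldsymbol\theta}]$. For complex $\boldsymbol a\ne\boldsymbol0$,

$$
\mathrm{Re}(\bar{\boldsymbol a}^\top G\boldsymbol a)\ge\tfrac12\mathbb E\big[|\boldsymbol a^\top\boldsymbol g|^2|w_{\boldsymbol\theta}|\big]>0,
$$

so $G$ is invertible. Hence

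$$
R_{\boldsymbol\theta}=X^{(j)}-\boldsymbol g^\top G^{-1}\mathbb E[\boldsymbol gX^{(j)}w_{\boldsymbol\theta}]\qquad\text{and}\qquad F(\boldsymbol\theta)=\mathbb E[\mu R_{\boldsymbol\theta}w_{\boldsymbol\theta}]
$$

extend holomorphically to $\Omega$, and $\mathbb E[\boldsymbol gR_{\boldsymbol\theta}w_{\boldsymbol\theta}]=\boldsymbol0$ there. Since $\overline{R_{\boldsymbol\theta}}-X^{(j)}$ lies in the complex span of $\boldsymbol g$,

$$
\tfrac12\mathbb E\big[|R_{\boldsymbol\theta}|^2|w_{\boldsymbol\theta}|\big]\le\mathrm{Re}\,\mathbb E[\overline{R_{\boldsymbol\theta}}R_{\boldsymbol\theta}w_{\boldsymbol\theta}]=\mathrm{Re}\,\mathbb E[X^{(j)}R_{\boldsymbol\theta}w_{\boldsymbol\theta}].
$$

The Cauchy–Schwarz inequality now gives $\mathbb E[|R_{\boldsymbol\theta}|^2|w_{\boldsymbol\theta}|]\le4\mathbb E|w_{\boldsymbol\theta}|$. The moment condition in (A1) gives $|\mu|\le B$. Together with Lemma 2, these yield

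$$
|F(\boldsymbol\theta)|\le2Be^{\|\boldsymbol\theta\|_1}\ \text{ on }\Omega,\qquad\max_{\boldsymbol\theta\in\mathbb R^{2s},\,\|\boldsymbol\theta\|_1\le K_0}|F(\boldsymbol\theta)|\ge k_0e^{-K_0}.\tag{S.2}
$$

Neither bound depends on $P$, $D$, $J$ or $\mathcal U$.

We claim that the Lebesgue measure of $\{\boldsymbol\theta\in[-1,1]^{2s}:|F(\boldsymbol\theta)|\le z\}$ tends to zero with $z$, uniformly over all holomorphic $F$ satisfying (S.2). Otherwise there are such functions $F_i$, and some $a>0$, with $|F_i|\le1/i$ on a subset of the cube of measure at least $a$. By Montel's theorem, a subsequence converges locally uniformly to a holomorphic $F$ satisfying (S.2). For every $z>0$ the set $\{|F|\le z\}$ has measure at least $a$, and hence so does $\{F=0\}$. But the restriction of $F$ to $\mathbb R^{2s}$ is real analytic and not identically zero, so its zero set is null. This proves the claim.

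On $[-1,1]^{2s}$ we have $|F(\boldsymbol\theta)|\le e^{2s}|\langle\mu,R_{\boldsymbol\theta}\rangle_{\boldsymbol\theta}|$, and the density of $\boldsymbol\theta$ is at most $\sigma^{-2s}$. The lemma follows. ∎

The choice of scale in the next proof is an energy increment argument of the kind used for regularity lemmas (Alon et al., 2000).

**Lemma 4.** *For every $\delta\in(0,1)$ there exists $J_2$, depending only on $(s,B,\rho,\sigma,\delta)$, with the following property. If $J\ge J_2$, then for some non-random pair $(t,\lambda)$ used in Step 1,*

$$
\mathbb P\big(\text{some }\boldsymbol\beta\text{ with }\beta_j=0\text{ is }\lambda\text{-stationary for }q(Y,t)\text{ under }P_{\boldsymbol\theta}\big)\le2\delta.
$$

*Proof.* Take $t$ and $\mu$ from Lemma 2 and $\tau$ from Lemma 3. Choose $\epsilon\le1/2$ such that $1/\epsilon$ is an integer and $11B\sqrt\epsilon\le\tau$. Since $|\log(dP_{\boldsymbol\theta}/dP_{\boldsymbol\theta'})|\le2\|\boldsymbol\theta-\boldsymbol\theta'\|_1$, there are points $\boldsymbol\theta_1,\dots,\boldsymbol\theta_N$, with $N=N(s,\epsilon)$, such that each $\boldsymbol\theta\in[-1,1]^{2s}$ satisfies

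$$
(1+\epsilon)^{-1}\le dP_{\boldsymbol\theta}/dP_{\boldsymbol\theta_i}\le1+\epsilon\quad\text{for some }i.\tag{S.3}
$$

Fix an integer $H\ge\max\{2+4\sqrt{N/\epsilon},\,6B^2/\epsilon\}$.

*Choice of scale.* Define

$$
\mathcal C(K)=\{\boldsymbol\beta^\top\bar{\boldsymbol X}:\beta_j=0,\ \|\boldsymbol\beta\|_1\le K\},\qquad e_{\boldsymbol\theta}(K)=\min_{g\in\mathcal C(K)}\|X^{(j)}-g\|_{\boldsymbol\theta}^2.
$$

The quantity $e_{\boldsymbol\theta}(K)$ lies in $[0,1]$, is continuous in $\boldsymbol\theta$ and is non-increasing in $K$. By telescoping, there is a non-random $K=H^l$, with $0\le l<\lceil1/(\epsilon\delta)\rceil$, for which $e_{\boldsymbol\theta}(K)-e_{\boldsymbol\theta}(HK)$ has expectation at most $\epsilon\delta$. By Markov's inequality,

$$
e_{\boldsymbol\theta}(K)\le e_{\boldsymbol\theta}(HK)+\epsilon\tag{S.4}
$$

with probability at least $1-\delta$. Set $\lambda=\epsilon/K$. This value is used in Step 1 provided that $J\ge J_2:=\max\{J_1,H^{\lceil1/(\epsilon\delta)\rceil}/\epsilon\}$.

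*One space for all tilts.* Let $g_i\in\mathcal C(K)$ attain $e_{\boldsymbol\theta_i}(K)$, and put

$$
\mathcal U=\mathrm{span}\{1,\ g_1+\sqrt\epsilon\,\zeta_1,\ \dots,\ g_N+\sqrt\epsilon\,\zeta_N\}.
$$

This space is admissible and non-random. For a given $\boldsymbol\theta$, write

$$
R_{\boldsymbol\theta}=X^{(j)}-g-\sqrt\epsilon\sum_{i=1}^Na_i\zeta_i,\qquad g=a_0+\sum_{i=1}^Na_ig_i.
$$

Then

$$
\|X^{(j)}-g\|_{\boldsymbol\theta}^2+\epsilon\sum_{i=1}^Na_i^2=\|R_{\boldsymbol\theta}\|_{\boldsymbol\theta}^2\le1,
$$

so that $\sum_{i\ge1}|a_i|\le\sqrt{N/\epsilon}$. Since $R_{\boldsymbol\theta}$ has mean zero and $|g_i|\le K$, we also have $|a_0|\le1+K\sqrt{N/\epsilon}$. Thus $g\in\mathcal C(HK/2)$.

Take $i$ as in (S.3). Comparison of the projection with $g_i+\sqrt\epsilon\,\zeta_i$ gives

$$
\|R_{\boldsymbol\theta}\|_{\boldsymbol\theta}^2\le(1+\epsilon)e_{\boldsymbol\theta_i}(K)+\epsilon\le(1+\epsilon)^2e_{\boldsymbol\theta}(K)+\epsilon\le e_{\boldsymbol\theta}(K)+4\epsilon.
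$$

Assume (S.4) from now on. Then

$$
\|X^{(j)}-g\|_{\boldsymbol\theta}^2\le e_{\boldsymbol\theta}(HK)+5\epsilon.\tag{S.5}
$$

Let $g'$ attain $e_{\boldsymbol\theta}(K)$, and let $g''$ attain $e_{\boldsymbol\theta}(HK)$. By convexity, every $f\in\mathcal C(HK)$ satisfies

$$
\|f-g''\|_{\boldsymbol\theta}^2\le\|X^{(j)}-f\|_{\boldsymbol\theta}^2-e_{\boldsymbol\theta}(HK).
$$

Applying this to $g$ and $g'$ gives

$$
\|g-g'\|_{\boldsymbol\theta}\le\sqrt{5\epsilon}+\sqrt\epsilon\le4\sqrt\epsilon.\tag{S.6}
$$

*A stationary fit which omits $j$.* Suppose that $\boldsymbol\beta$ is $\lambda$-stationary with $\beta_j=0$, and put $u=\boldsymbol\beta^\top\bar{\boldsymbol X}$. By (S.1), $u\in\mathcal C(HK/2)$ and $\langle u,\mu-u\rangle_{\boldsymbol\theta}=\sum_d\beta_dc_d\ge0$. Hence both $\|u\|_{\boldsymbol\theta}$ and $\|\mu-u\|_{\boldsymbol\theta}$ are at most $\|\mu\|_{\boldsymbol\theta}\le B$.

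For $\alpha=\pm\sqrt\epsilon/B$, the function $g+\alpha u$ lies in $\mathcal C(HK)$. By (S.5),

$$
2\alpha\langle u,X^{(j)}-g\rangle_{\boldsymbol\theta}\le5\epsilon+\alpha^2B^2=6\epsilon,
$$

and so $|\langle u,X^{(j)}-g\rangle_{\boldsymbol\theta}|\le3B\sqrt\epsilon$. Since $|c_d|\le2\lambda$ for all $d$, (S.6) gives

$$
|\langle\mu-u,X^{(j)}-g\rangle_{\boldsymbol\theta}|\le|\langle\mu-u,X^{(j)}-g'\rangle_{\boldsymbol\theta}|+4B\sqrt\epsilon\le2\lambda(1+K)+4B\sqrt\epsilon\le8B\sqrt\epsilon.
$$

The $\zeta_i$ are orthogonal to $\mu$. Adding the two bounds, we obtain

$$
|\langle\mu,R_{\boldsymbol\theta}\rangle_{\boldsymbol\theta}|=|\langle\mu,X^{(j)}-g\rangle_{\boldsymbol\theta}|\le11B\sqrt\epsilon\le\tau.
$$

By Lemma 3 this has probability at most $\delta$. As (S.4) fails with probability at most $\delta$, the proof is complete. ∎

**Lemma 5.** *Assume (A1), and let $m$ be $B$-Lipschitz in each coordinate. Suppose that $\bar s\ge s$, that $4B^3s^2/M^2\le\gamma\le\Delta/(5B)$, and that*

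$$
n\ge C\gamma^{-2}\{M^{\bar s}\log(3M)+\bar s\log(2D)+\log(1/\delta)\}.
$$

*Then, outside an event of probability $\delta$, the inclusion $\mathcal A\subset\hat{\mathcal S}$ implies $\hat{\mathcal A}=\mathcal A$.*

*Proof.* For $|g|\le1$, put $\ell_g=L(Y,g(\boldsymbol X))-L(Y,m(\boldsymbol X))$. Integrating $\eta$ in (A1) gives

$$
(2B)^{-1}\mathbb E(g-m)^2\le\mathbb E\ell_g\le(B/2)\,\mathbb E(g-m)^2.
$$

Also $|\ell_g|\le2W$, with $W$ as in Lemma 1. The union of $\mathcal H_{\mathcal S}$ over all $\mathcal S\subset\{1,\dots,D\}$ with $|\mathcal S|\le\bar s$ has at most $(2D)^{\bar s}(3M)^{M^{\bar s}}$ members. By Bernstein's inequality, with probability at least $1-\delta$ the sample mean of every such $\ell_g$ is within $\gamma/4$ of its expectation.

Work on this event, and subtract the empirical loss of $m$ from $\hat r$. Then $\hat r(\mathcal S)\ge-\gamma/4$ for all $\mathcal S$. Some member of $\mathcal H_{\mathcal A}$ is uniformly within $2sB/M$ of $m$, so $\hat r(\mathcal A)\le3\gamma/4$. Hence $\hat r(\mathcal A)$ is within $\gamma$ of the minimum. If $\mathcal S\not\supset\mathcal A$, then

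$$
\hat r(\mathcal S)\ge\Delta/(2B)-\gamma/4>\hat r(\mathcal A)+\gamma.
$$

Every set within $\gamma$ of the minimum therefore contains $\mathcal A$, and so $\hat{\math A}=\mathcal A$. ∎

### A.2. Proof of Theorem 1

Apply Lemma 4 to each $j\in\mathcal A$, with $\delta/(4s)$ in place of $\delta$, and let $J_0$ be the resulting $J_2$. With probability at least $1-\delta/2$, each $j\in\mathcal A$ has a run for which every $\lambda$-stationary vector has $\beta_j\ne0$. By Lemma 1, with probability at least $1-\delta/2$ all outputs are $\lambda$-stationary and (ii) holds. On the intersection of the two events, $\mathcal A\subset\hat{\mathcal S}$. ∎

### A.3. Proof of Theorem 2

Under $P_{\boldsymbol\theta}$, the conditional log-density in (A3) is $(B+3)$-Lipschitz in each coordinate. The density is therefore at least $2^{-s}e^{-2s(B+3)}$. On the cube constructed in Lemma 2, every full segment in direction $j$ satisfies $\int(m-a)^2dx_j\ge\rho^2r^3/6$ for all constants $a$. Hence $\Delta$ is bounded below by a positive constant depending only on $(s,B,\rho)$.

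Fix $\delta>0$. Since $J\to\infty$ and $J^{8J}\le n/\log D$, the hypotheses of Theorem 1 and Lemma 5 hold for all large $n$. As $\delta$ is arbitrary, this proves (i), and (iii) follows. On the event of Theorem 1 the number of operations is at most

$$
CJ^8nD+C(CJ^6+1)^JnJ=o(J^{8J})\,nD,
$$

which proves (ii). ∎

### A.4. Proof of Theorem 3

Take $\lambda=1/J$. Fix $j\in\mathcal A$ and all components of $\boldsymbol\vartheta$ other than $\vartheta_j$. Suppose that two values $\vartheta_j$ and $\vartheta_j+z$ admit $\lambda$-stationary vectors $\boldsymbol\beta$ and $\boldsymbol\beta'$ with $\beta_j=\beta_j'=0$. Let $c_d$ and $c_d'$ be the corresponding quantities in (S.1). The two residuals differ by

$$
T=zX^{(j)}-(\boldsymbol\beta'-\boldsymbol\beta)^\top\bar{\boldsymbol X},
$$

and $\mathbb E[TX^{(d)}]=c'_d-c_d$. By the definition of $\kappa$ and by (S.1),

$$
\begin{aligned}
\kappa z^2\le\mathbb ET^2&=z(c_j'-c_j)+\sum_d\beta'_d(c_d-c'_d)+\sum_d\beta_d(c'_d-c_d)\\
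&\le4\lambda|z|+4\lambda^3(\|\boldsymbol\beta\|_1+\|\boldsymbol\beta'\|_1)\le4\lambda|z|+24B^2\lambda^2.
\end{aligned}
$$

Since $\kappa\le1$, it follows that $|z|\le9B\lambda/\kappa$. All such values of $\vartheta_j$ thus lie in one interval, which has probability at most $9B/(\kappa\sigma J)$. A union bound over $j$ and Lemma 1 prove (i).

For (ii), we have $s/(\kappa\sigma J)\to0$ and $J^9\log D=o(n)$, so (i) applies with $\delta\to0$. Since $M=O(s)$, we have $M^s\le n^{a_0+o(1)}$. Also $s\log D=o(n)$, so Lemma 5 applies too. Screening takes $O(J^8nD)=O(n^2D)$ operations. For large $n$ we have $J\le(\log n)^2n^{a_1/s}$ and $(\log n)^s\le n$. Step 4 therefore takes at most

$$
(CJ^6+1)^s\,O(ns)=O(n^{15+6a_1})
$$

operations. ∎

### A.5. Proof of Theorem 4

Draw $\vartheta_1,\dots,\vartheta_k$ independently and uniformly from $[0,\sigma]$. For a set $\mathcal A\subset\{1,\dots,k\}$ of size $s$, put

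$$
S=\pi\sum_{j\in\mathcal A}x_j,\qquad a=\sum_{j\in\mathcal A}\vartheta_jx_j,\qquad u=\sum_{d\le k,\,d\notin\mathcal A}\vartheta_dx_d,
$$

so that $|a|+|u|\le1/8$. Let $\boldsymbol X$ have density $f=1+4u\cos S$ with respect to the uniform law on $[-1,1]^D$. Let $Y\in\{-1,1\}$ have conditional mean $m=\frac12\cos S+a$.

The design does not depend on $\boldsymbol\vartheta_{\mathcal A}$, so (6.1) holds. We have $1/2\le f\le3/2$, and $|\nabla_j\log f|\le\pi$ for $j\in\mathcal A$. Conditions (A1)–(A3) follow for the squared loss, with absolute constants. So do the bounds $\kappa\ge1/6$ and $\Delta\ge(8^{-1/2}-8^{-1})^2/2$.

Let $\nu$ be the uniform law on $[-1,1]^D\times\{-1,1\}$. Since $2\cos^2S=1+\cos2S$, the joint density with respect to $\nu$ is

$$
f\,(1+ym)=\{1+y(a+u)\}+H_{\mathcal A},
$$

where

$$
H_{\mathcal A}=4u\cos S+y\big(\tfrac12\cos S+u\cos2S+4au\cos S\big),\qquad|H_{\mathcal A}|\le2.
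$$

The term in braces is a density $p_0$ which does not depend on $\mathcal A$.

Consider the orthogonal Hoeffding decomposition $g=\sum_{\mathcal B}g_{\mathcal B}$ of a query $g$ in the coordinates of $\boldsymbol x$, under $\nu$. Both $\cos S$ and $\cos2S$ integrate to zero in each active coordinate. Hence $H_{\mathcal A}$ has components only on the sets

$$
\mathcal A,\qquad\mathcal A\cup\{d\},\qquad(\mathcal A\setminus\{j\})\cup\{d\}\qquad(j\in\mathcal A,\ d\notin\mathcal A,\ d\le k).
$$

Any given $\mathcal B$ occurs in this list for at most $sk$ sets $\mathcal A$. By the Cauchy–Schwarz inequality,

$$
\sum_{\mathcal A}\Big(\int gH_{\mathcal A}\,d\nu\Big)^2\le4sk\sum_{\mathcal B}\int g_{\mathcal B}^2\,d\nu\le4sk.
$$

Thus $\int gp_0\,d\nu$ is a valid answer for all but $4sk/\xi^2$ sets $\mathcal A$. Give this answer whenever it is valid, and the exact expectation otherwise.

Fix $\vartheta_1,\dots,\vartheta_k$ and the internal randomness of the algorithm. For all but $4Nsk/\xi^2$ sets $\mathcal A$, the algorithm receives exactly the answers which it would receive under $p_0$, and so gives the same output. It is therefore correct for at most $1+4Nsk/\xi^2$ sets. By averaging, there exist $\mathcal A$ and values of $\vartheta_d$, $d\notin\mathcal A$, for which the probability of success, over $\boldsymbol\vartheta_{\mathcal A}$ and the internal randomness, obeys the stated bound. ∎
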